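# A monotonicity proof of the Schwarze–Stein pruning criterion for discrete Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Schwarze and Stein gave a pruning criterion for discrete Nash games with smooth data and convex constraints. It requires some player's objective to be strictly convex in one of her variables. The corresponding partial derivative, taken with a suitable sign, must be convex and must have, at some reference point, a nonnegative value and nonnegative slopes on the linearization cones. We give a short, self-contained proof of the full criterion. It needs no auxiliary lemma and no tangent estimate for the objective or the constraints. The objective is monotone along the step in question, and strict convexity only prevents it from being constant. It follows that strict convexity can be omitted from the hypotheses whenever the derivative is nonzero at the reference point.

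**Keywords** Nash equilibrium problem · Discrete game · Branch and prune · Monotonicity

## 1 Introduction

Since the work of Nash [7, 8], the standard solution of a noncooperative game has been a choice of strategies from which no player can profitably depart on her own. When the strategies are integer vectors, first-order conditions no longer characterize these equilibria. Methods that compute all of them therefore search the strategy space, and they depend on rules for discarding parts of it.

Sagratella [9] gave such a rule for box constraints and later treated linear coupling constraints and mixed-integer variables [10]. Schwarze and Stein [11, Theorem 3.2] extended the rule of [9] to strategy sets described by smooth convex inequalities, and built a branch-and-prune algorithm on it. Other methods remove non-equilibria by cutting planes [2, 3, 6]. The only proof of the Schwarze–Stein theorem that we know is the original one. It combines an outer approximation lemma for the strategy sets, a tangent inequality for a partial derivative, and a strict tangent inequality for the objective. The last two already appear in Sagratella's proof for boxes.

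We prove the theorem at full strength without the first and the third of these ingredients. Its hypotheses force a partial derivative to keep one sign on the relaxed strategy space, so the objective is monotone in that variable. The original proof is not long, and the saving in length is modest. The main simplification is that convexity of the objective no longer enters any estimate.

The criterion, and the idea of proving it by exhibiting a profitable change of one variable, belong to [9, 11]. The first half of our proof is the textbook argument that a first-order condition suffices for minimality in a convex problem [1, Sects. 3.1.3 and 4.2.3]. The second half follows the monotonicity test of global optimization [5]; see [4] for a version with general directions. Excluding constancy on a segment by strictness is also a familiar device, used for games with concave costs in [6, Corollary 1]. Our contribution is to prove the criterion by these means alone.

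Section 2 fixes the setting. Section 3 contains the theorem, its proof and a comparison with the original argument. Section 4 draws a consequence for bounded polyhedral strategy sets, and Sect. 5 concludes. Appendix A shows that none of the convexity or sign hypotheses can simply be deleted.

## 2 Problem description and preliminaries

Our notation largely follows [11]. Player $\nu\in\{1,\dots,N\}$ controls the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^1,\dots,x^N)\in\mathbb R^n$ and wants to minimize $\theta_\nu(x)$. Given $g^\nu:\mathbb R^{n_\nu}\to\mathbb R^{m_\nu}$, her relaxed and discrete strategy sets are

$$\widehat X_\nu=\{x^\nu\in\mathbb R^{n_\nu}\mid g^\nu(x^\nu)\le 0\},\qquad X_\nu=\widehat X_\nu\cap\mathbb Z^{n_\nu}.$$

Put $\widehat\Omega=\widehat X_1\times\dots\times\widehat X_N$ and $\Omega=X_1\times\dots\times X_N$. A point $x\in\Omega$ is a *Nash equilibrium* if $\theta_\nu(x)\le\theta_\nu(y)$ for every player $\nu$ and every $y\in\Omega$ that agrees with $x$ outside the block $\nu$.

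As in [11], each $g^\nu$ is continuously differentiable and each $\theta_\nu$ is twice continuously differentiable. We also make the following assumption.

**Assumption 2.1** Every component $g^\nu_k$ of every $g^\nu$ is convex.

It makes $\widehat\Omega$ a convex set, and this is the only use we have for it. The *linearization cone* of player $\mu$ at $\bar x\in\widehat\Omega$ is

$$L_\mu(\bar x)=\{d^\mu\in\mathbb R^{n_\mu}\mid \langle\nabla g^\mu_k(\bar x^\mu),d^\mu\rangle\le 0\ \text{ for all } k \text{ with } g^\mu_k(\bar x^\mu)=0\}.$$

## 3 Theoretical foundation

We state the two parts of [11, Theorem 3.2] together. Part (i) is the case $\sigma=1$ below, and part (ii) is the case $\sigma=-1$.

**Theorem 3.1** (Schwarze and Stein) *Let Assumption 2.1 hold and let $\bar x\in\widehat\Omega$. Suppose that $\theta_\nu$ is strictly convex with respect to the variable $x^\nu_i$. Write $F=\partial\theta_\nu/\partial x^\nu_i$, and let $e\in\mathbb R^n$ be the unit vector of this variable. Suppose that, for a sign $\sigma\in\{1,-1\}$,*

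*(a) $\sigma F$ is convex on $\widehat\Omega$,*

*(b) $\sigma F(\bar x)\ge 0$,*

*(c) $\langle\sigma\nabla_{x^\mu}F(\bar x),d^\mu\rangle\ge 0$ for every player $\mu$ and every $d^\mu\in L_\mu(\bar x)$.*

*Then no $\tilde x\in\Omega$ with $\tilde x-\sigma e\in\Omega$ is a Nash equilibrium.*

*Proof* Put $v=\sigma e$ and $G=\sigma F=\langle\nabla\theta_\nu,v\rangle$.

Take any $z\in\widehat\Omega$ and let $d=z-\bar x$. The segment from $\bar x$ to $z$ lies in $\widehat\Omega$. Along it, a constraint active at $\bar x$ starts at zero and stays nonpositive, so its initial slope is nonpositive. This says that $d^\mu\in L_\mu(\bar x)$ for all $\mu$. Summing (c) over the players, and bounding $G$ by its chord according to (a), we get

$$0\le\langle\nabla G(\bar x),d\rangle=\lim_{t\downarrow 0}\frac{G(\bar x+td)-G(\bar x)}{t}\le G(z)-G(\bar x).\tag{1}$$

By (b), $G\ge 0$ on all of $\widehat\Omega$.

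Now let $\tilde x$ and $y=\tilde x-v$ belong to $\Omega$. The segment between them lies in $\widehat\Omega$, so $\varphi(t)=\theta_\nu(y+tv)$ satisfies $\varphi'(t)=G(y+tv)\ge 0$ on $[0,1]$. Thus $\varphi$ is nondecreasing. Being strictly convex, it is not constant, and therefore $\theta_\nu(y)=\varphi(0)<\varphi(1)=\theta_\nu(\tilde x)$. Player $\nu$ gains by moving from $\tilde x$ to $y$. □

In words, (a) and (c) make $\bar x$ a minimal point of the marginal cost $G$, and (b) says that even this smallest marginal cost is nonnegative. The two proofs use the convexity hypotheses as follows.

| Hypothesis | Use in [11] | Use above |
|---|---|---|
| Convex constraints | Outer approximation by linearization cones (Lemma 3.1 there, proof omitted) | Segments stay feasible |
| Convexity of $\sigma F$ | Tangent inequality | The same inequality, derived in (1) |
| Strict convexity of $\theta_\nu$ in $x_i^\nu$ | Strict tangent inequality | $\varphi$ is not constant |

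Treating both signs at once is bookkeeping that would also shorten the original proof. The real differences are in the first and last rows. Because less is used there, the same lines prove more.

**Corollary 3.2** *Replace Assumption 2.1 by convexity of the sets $\widehat X_\mu$. Let $\bar x\in\widehat\Omega$, let $v\in\mathbb Z^n$ vanish outside the block $\nu$, and suppose that (a)–(c) hold with $G=\langle\nabla\theta_\nu,v\rangle$ in place of $\sigma F$. If $\tilde x$ and $\tilde x-v$ belong to $\Omega$, then*

$$\theta_\nu(\tilde x)-\theta_\nu(\tilde x-v)\ge G(\bar x).$$

*Moreover, $\tilde x$ is not a Nash equilibrium if $G(\bar x)>0$, or if $\theta_\nu$ is not constant on the segment between the two points.*

*Proof* The derivation of (1) is unchanged and gives $\varphi'\ge G(\bar x)\ge 0$ on $[0,1]$. Hence $\varphi(1)-\varphi(0)\ge G(\bar x)$, and $\varphi(1)=\varphi(0)$ is possible only if $G(\bar x)=0$ and $\varphi$ is constant. □

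In particular, strict convexity can be deleted from Theorem 3.1 whenever $F(\bar x)\neq 0$. In that generality the tangent estimate for the objective may be false.

**Example 3.3** Take one player with one variable, $g(x)=x(x-2)$ and the strictly concave objective $\theta(x)=3x-x^2/2$. Then $\Omega=\{0,1,2\}$ and $F(x)=3-x$. At $\bar x=2$ the linearization cone is $(-\infty,0]$ and $F(\bar x)=1$, so (a)–(c) hold with $\sigma=1$. Corollary 3.2 discards the strategies $1$ and $2$. The argument of [11] would need $\theta(1)>\theta(0)+F(0)$, whereas the two sides are $5/2$ and $3$.

## 4 Algorithmic application

The algorithm in [11] tests the criterion at a reference point $\bar x$ computed beforehand. For bounded polyhedral strategy sets, inequality (1) identifies a best choice of this point.

**Proposition 4.1** *Let all $g^\mu$ be affine, let $\widehat\Omega$ be nonempty and bounded, and let (a) hold. Then some $\bar x\in\widehat\Omega$ satisfies (b) and (c) if and only if $\min_{\widehat\Omega}\sigma F\ge 0$. In that case every minimal point of $\sigma F$ on $\widehat\Omega$ satisfies them.*

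*Proof* The minimum is attained by compactness. If $\bar x$ satisfies (b) and (c), then (1) shows that the minimum is $\sigma F(\bar x)\ge0$.

Conversely, let $\bar x$ attain a nonnegative minimum, so that (b) holds. Extend a given $d^\mu\in L_\mu(\bar x)$ by zeros to $d\in\mathbb R^n$. The active constraints are affine and do not increase along $d$, and the others have slack. Hence $\bar x+td\in\widehat\Omega$ for small $t>0$. Minimality of $\bar x$ gives $\langle\sigma\nabla F(\bar x),d\rangle\ge 0$, which is (c). □

If in addition $\theta_\nu$ is quadratic, then $F$ is affine and the test is a linear program. A positive optimal value permits pruning regardless of the curvature of $\theta_\nu$. If the value is zero, strict convexity in $x_i^\nu$ suffices. For boxes, a related evaluation at a worst-case corner appears in Sagratella's bound-tightening procedure [9]. We have not studied the effect on running times.

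## 5 Conclusion

The Schwarze–Stein criterion is a monotonicity test. Conditions (a)–(c) certify the sign of a marginal cost on the convex relaxation of the strategy space, and strict convexity excludes a tie. This gives the whole theorem from the definition of convexity and one-variable calculus.

## A No convexity or sign hypothesis of Theorem 3.1 can be deleted

Take one player, one variable and $\sigma=1$. In each row below, exactly the named hypothesis fails. The conclusion fails as well, since $-1$ and $0$ are feasible and $\tilde x=0$ minimizes $\theta$.

| Failing hypothesis | $g(x)$ | $\theta(x)$ | $\bar x$ | $L_1(\bar x)$ |
|---|---|---|---|---|
| Assumption 2.1 | $-x(x+1)^2$ | $x^2/2$ | $0$ | $[0,\infty)$ |
| Strict convexity | $x^2-1$ | $0$ | $0$ | $\mathbb R$ |
| (a) | $x^2-1$ | $x^4/4$ | $0$ | $\mathbb R$ |
| (b) | $x^2-1$ | $x^2/2$ | $-1$ | $[0,\infty)$ |
| (c) | $x^2-1$ | $x^2/2$ | $0$ | $\mathbb R$ |

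Every proof must therefore use all five hypotheses in some form.
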